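\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Super-Scalable Can a P2P Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baccelli, Mathieu, Norros and Varloot found, in a fluid model, that the
latency of a peer-to-peer system can decrease with its load. We determine
what the best protocol achieves in their setting: Poisson arrivals in the
plane, a rate of at most $C/\ell$ at distance $\ell$, straight-line routing,
and limits on range, degree, access and network capacity. The file consists
of chunks, there is no seeder, and peers leave on completion. A protocol is
any stationary, non-anticipating rule, and it may delay transfers.

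We give the optimal mean latency in closed form. The formula holds up to an
absolute constant as soon as there is one peer per router. It is
asymptotically exact when routers have many peers and connections span many
routers. In that regime the fluid laws are optimal over all protocols, and a
network of capacity $\Xi$ per unit length acts as an access link of capacity
$\pi\sqrt{2C\Xi}$. If all traffic loads the network, the latency can vanish
as the arrival rate $\lambda$ grows only if $\Xi$ outgrows $\sqrt\lambda$.
Given enough range and access bandwidth, this is also sufficient, even with
two chunks and one connection per peer.
\end{abstract}

\section{Introduction}

When peer-to-peer (P2P) file sharing is limited by the access links, its
performance is well understood. The latency does not depend on the
load~\cite{qs}, and optimal dissemination schedules are known~\cite{mww,kr}.
Baccelli, Mathieu, Norros and Varloot~\cite{bmnv} asked for the fundamental
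limits of P2P when the bottleneck lies in the network instead. They placed
peers in the plane, let rates depend on distance, and observed
\emph{super-scalability}: more load gives less latency.

Their answer describes one dynamics, in which every connection within range
is in use. It rests on an independence assumption for the chunks, and it
stops applying when the network saturates. It does not say whether the
predicted latency can be reached with actual chunks, whether another protocol
can beat it, or what is possible beyond saturation. We answer these three
questions.

\subsection{Contributions}

{\bf The optimal latency.}
Section~\ref{sec:model} turns the assumptions of~\cite{bmnv} into constraints
and optimizes over all stationary, non-anticipating protocols.
Theorem~\ref{thm:order} gives the optimum up to an absolute constant, for all
parameters with at least one peer per router. Necessary and sufficient
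conditions for a vanishing latency follow.

{\bf The fluid laws are exact limits.}
Suppose that routers have many peers and that connections span many routers.
Theorem~\ref{thm:sharp} then gives the optimum with its constant. The
$\lambda^{-1/2}$ and $\lambda^{-1/3}$ laws of~\cite{bmnv} cannot be improved
by any scheduling or overlay. They are reached at the chunk level, on the
whole plane and without seeders, by a protocol that briefly postpones the end
of each download.

{\bf The network as an access link.}
With TCP-like rates and straight routes, Theorem~\ref{thm:geo} bounds the
mean rate that peers obtain from connections spanning many routers. The bound
is asymptotically $\pi\sqrt{2C\Xi}$. It is deterministic and sharp, and it
holds for any number and any placement of peers.

\subsection{Related Work}

{\bf Spatial P2P models.}
The model comes from~\cite{bmn,bmnv}. There, the fluid latency is shown to be
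a lower bound for a particular spatial birth and death process without
chunks, and the degree-limited law is obtained by a fluid approximation. The
stationary regime of that process on $\R^d$ is constructed in~\cite{bmn2} for
bounded rate functions. These papers do not optimize over protocols.

{\bf Capacity bounds.}
Optimal file dissemination under access constraints is solved
in~\cite{mww,kr} for a fixed set of peers and a divisible file. Counting
bit-meters goes back to Gupta and Kumar~\cite{gk}. Gitzenis, Paschos and
Tassiulas~\cite{gpt} relate link load to the inverse square root of the
density of replicas on a static grid. The same mechanism produces the term
linear in $\lambda$ in Theorem~\ref{thm:order}. The proof of
Theorem~\ref{thm:geo} uses a length function, as in multicommodity flow
duality~\cite{lr}. Here the length function is the smoothed density of the
peers.

{\bf Chunk availability.}
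Peers that take every useful chunk and then leave can suffer from the missing
piece syndrome~\cite{hz}. Declining some transfers is a known
remedy~\cite{oan,ms}, and our protocols rely on it too. They also borrow
striping from~\cite{split}, the placement of file parts so that each
neighborhood holds the file from~\cite{nr}, and the idea of a fixed role
played by transient nodes from~\cite{geo}.

\section{Bunching Toy Example}

This informal example shows why the optimality of the fluid laws needs a
proof. Take a full mesh of $N$ peers with rate $u$ per connection, arrival
rate $\lambda$ and file size $F$. Supply must cover demand, so
\begin{equation}\label{eq:toy}
u\,\E N^2\ge\lambda F .
\end{equation}
If $N$ is constant, Little's law gives a latency of at least
$\sqrt{F/(\lambda u)}$, which is the fluid law.

A protocol need not keep $N$ constant. If it releases all peers at regular
intervals, then $N$ is a sawtooth and $\E N^2=\frac43(\E N)^2$. Inequality
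\eqref{eq:toy} now allows a latency smaller by a factor $\sqrt3/2$. In the
plane, a protocol can also keep peers longer in chosen places, which makes
connections shorter, faster and cheaper for the network.

Bunching thus creates capacity, and a balance equation cannot show that this
capacity is useless. Sections~\ref{sec:fluid} and~\ref{sec:net} give two
arguments that do.

\section{Protocols for Network Limited P2P Systems}\label{sec:model}

\begin{table}
\centering
\caption{Parameters of the Model}
\begin{tabular}{|l|l|l|}
\hline
Name & Description & Units\\ \hline\hline
$\lambda$ & Arrival rate & $m^{-2}\cdot s^{-1}$\\ \hline
$F$ & File size & $bits$\\ \hline
$K\ge2$ & Number of chunks & \\ \hline
$C$ & Rate parameter & $bits\cdot s^{-1}\cdot m$\\ \hline
$R$ & Range & $m$\\ \hline
$L\ge1$ & Maximal degree & \\ \hline
$U$ & Access capacity & $bits\cdot s^{-1}$\\ \hline
$\Xi$ & Network capacity & $bits\cdot s^{-1}\cdot m^{-1}$\\ \hline
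$\delta$ & Router spacing & $m$\\ \hline
\end{tabular}
\end{table}

\subsection{Model}

{\bf Peers.}
Arrivals form a Poisson process of intensity $\lambda$ on $\R^2\times\R$.
Peer $i$ appears at position $x_i$ at time $t_i$ and is present during
$I_i=[t_i,t_i+W_i)$. We write $\ell_{ij}=|x_i-x_j|$.

{\bf Chunks.}
The file has $F$ bits and is cut into $K$ equal chunks. A peer arrives empty,
receives each bit once, uploads only chunks that it fully holds, and leaves
at the instant it holds them all. There are no servers and no seeders.

{\bf Constraints.}
Let $y_{ij}$ be the rate at which a present peer $i$ receives from a present
peer $j$. The following must hold at all times.
\begin{itemize}
\item[(C1)] $y_{ij}\le C/\ell_{ij}$, and $y_{ij}=0$ if $\ell_{ij}>R$.
\item[(C2)] The total upload and the total download of a peer are each at
most $U$.
\item[(C3)] A peer exchanges data with at most $L$ others. It receives each
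chunk from at most one of them at a time; an interrupted chunk may be resumed
from another source.
\item[(C4)] The connection from $j$ to $i$ follows the segment $[x_i,x_j]$.
The connections that meet any given segment of length $\delta$ have total
rate at most $\Xi\delta$.
\end{itemize}
The second part of (C3) is our version of the one-to-one mode of~\cite{bmnv}.
A peer thus has at most
\[
D:=\min(L,K)
\]
simultaneous sources. Constraint (C4) is the network abstraction
of~\cite{bmnv}, enforced at each instant and at the scale $\delta$ of one
router. By the number of peers per router we mean the peer density times
$\delta^2$.

{\bf Protocols.}
A \emph{protocol} is a choice of transfers, possibly random and centralized,
that obeys these rules and has two properties. It is \emph{stationary}: the
joint law of arrivals and transfers is invariant under translations of space
and time. It is \emph{non-anticipating}: for each $t$, the arrivals after $t$
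are independent of the history up to $t$. A protocol may leave connections
idle.

Expectations that involve a peer $i$ refer to a typical peer (Palm
probability). The latency of a protocol is $W=\E W_i$, and $W^*$ is its
infimum over all protocols.

\subsection{The Optimal Latency}

Define $w=\max(w_U,w_R,w_D,w_\Xi)$, where
\begin{equation}\label{eq:w}
\begin{aligned}
w_U&=\frac FU, &
w_D&=\Big(\frac{F^2}{4\pi\lambda C^2D}\Big)^{1/3},\\
w_R&=\sqrt{\frac{F}{2\pi\lambda CR}}, &
w_\Xi&=\frac{F}{\pi\sqrt{2C\Xi}} .
\end{aligned}
\end{equation}
The terms $w_R$ and $w_D$ are the fluid latencies of~\cite{bmnv} for range
$R$ and degree $D$. The term $w_\Xi$ is the fluid latency at the range
$\pi\Xi/(\lambda F)$, which saturates the feasibility condition of that
paper. We set
\begin{equation}\label{eq:wbar}
\tilde R=\min\Big(R,\frac{\pi\Xi}{\lambda F}\Big),\qquad
\bar w=\max\Big(w,\frac1{\pi\lambda\tilde R^2}\Big),
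\end{equation}
so that
\begin{equation}\label{eq:eff}
\max(w_R,w_\Xi)^2=\frac{F}{2\pi\lambda C\tilde R}.
\end{equation}
The fluid density, rate, radius and degree associated with $w$ are
\[
\beta=\lambda w,\quad \mu=\frac Fw,\quad
r=\frac{\mu}{2\pi C\beta},\quad n=\pi r^2\beta .
\]
By \eqref{eq:w} they satisfy
\begin{equation}\label{eq:feas}
\mu\le U,\quad r\le R,\quad n\le D,\quad 2C\beta^2r^2\le\Xi,
\end{equation}
with equality when $w$ equals $w_U$, $w_R$, $w_D$, $w_\Xi$ respectively.

\begin{thm}[Order of the optimum]\label{thm:order}
There is an absolute constant $c_0$ such that, for all parameters,
\[
\frac{\bar w}{36}\le W^*\le c_0\max\Big(\bar w,\frac1{\lambda\delta^2}\Big).
\]
In particular, $W^*$ is within an absolute factor of $\bar w$ whenever
$\lambda\bar w\delta^2\ge1$.
\end{thm}

\begin{thm}[Exact optimum]\label{thm:sharp}
Let the parameters vary in any way such that $\beta\delta^2\to\infty$ and
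$r/\delta\to\infty$. Then
\[
W^*/w\to1 .
\]
If $w=\max(w_U,w_R,w_D)$ throughout, the condition $r/\delta\to\infty$ can be
weakened to $n\to\infty$.
\end{thm}

Reading off the terms of $\bar w$ in Theorem~\ref{thm:order} gives the price
of super-scalability.

\begin{cor}\label{cor}
Fix $F$, $C$ and $\delta$, let $\lambda\to\infty$, and let the other
parameters depend on $\lambda$.
\begin{enumerate}
\item $W^*\to0$ if and only if $U$, $\lambda R^2$ and $\Xi/\sqrt\lambda$ all
tend to infinity. This includes the case $L=1$, $K=2$.
\item Let $0<s\le1$ and $\sigma=\max(2s,\frac{1+s}2)$. Then
$W^*=O(\lambda^{-s})$ if and only if $U=\Omega(\lambda^s)$,
$D=\Omega(\lambda^{3s-1})$, $R=\Omega(\lambda^{\sigma-1})$ and
$\Xi=\Omega(\lambda^\sigma)$.
\item If only $\lambda$ varies, then $W^*$ is finite at every load and
$W^*=\Theta(\lambda)$.
\end{enumerate}
\end{cor}

Sections~\ref{sec:lower} and~\ref{sec:net} prove the lower bounds, and
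Section~\ref{sec:upper} proves the upper bounds.

\section{Study of an Arbitrary Protocol}\label{sec:lower}

Fix a protocol with $W<\infty$. By Little's law, the present peers have
density $\lambda W$. By (C2), $W\ge w_U$.

We use two facts from Palm calculus~\cite{dvj}. Seen from a typical peer, the
other arrivals form the original Poisson process (Slivnyak's theorem). For a
nonnegative, translation invariant function $m$ of two peers and of the
configuration, $\E\sum_jm(i,j)=\E\sum_jm(j,i)$ (mass transport).

\subsection{Flow Inequalities}

For a function $\varphi\ge0$ on $\R^2$, let
$\varphi^+(z)=\sup_{|z'-z|\le\delta/2}\varphi(z')$.

\begin{lem}\label{lem:buffon}
Let $\varphi$ be continuous, or the indicator of a square. Under (C4),
\[
\sum_{i,j}y_{ij}\int_{[x_i,x_j]}\varphi\ \le\
\frac{\pi\Xi}2\int_{\R^2}\varphi^+ ,
\]
where the integrals on the left are with respect to length.
\end{lem}

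\begin{IEEEproof}
This is Buffon's needle argument. Consider needles of length $\delta$ with a
given direction, at angle $\theta$ to $[x_i,x_j]$. The centers of those that
meet $[x_i,x_j]$ fill a parallelogram. The integral of $\varphi^+$ over it is
at least $\delta|\sin\theta|\int_{[x_i,x_j]}\varphi$. Integrate (C4) over the
center with weight $\varphi^+$, and average over the direction. The mean of
$|\sin\theta|$ is $2/\pi$.
\end{IEEEproof}

Take for $\varphi$ the indicator of a growing square and take expectations.
This yields the mean flow condition of~\cite{bmnv}:
\begin{equation}\label{eq:mean}
\lambda\,\E\sum_j\ell_{ij}\int_{I_i}y_{ij}(t)\,dt\le\frac{\pi\Xi}2 .
\end{equation}

The next lemma says that very short connections carry little.

\begin{lem}\label{lem:short}
Let $v\ge W$, $0<\eta<1$ and
\[
\rho=\max\Big(\frac{\eta^3F}{2\pi\lambda Cv^2},\
\frac{\eta}{\sqrt{\pi\lambda v}}\Big).
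\]
On average, a typical peer receives at most $3\eta F$ bits over connections
of length at most $\rho$.
\end{lem}

\begin{IEEEproof}
Let $T=v/\eta$. The event $W_i>T$ has probability at most $\eta$, so it
contributes at most $\eta F$. Outside this event, the sources of $i$ belong
to the set $S$ of peers that are present just before $t_i$ or arrive during
$(t_i,t_i+T]$.

The protocol is non-anticipating, so Poisson arrivals see time
averages~\cite{bb}: seen from $i$, the first group has intensity $\lambda W$.
By Slivnyak's theorem, the second has intensity $\lambda T$. Hence $S$ has
intensity at most $2\lambda T$.

If $\rho$ is given by the first term, the remaining contribution is at most
\[
T\,\E\sum_{j\in S}\frac C{\ell_{ij}}1_{\ell_{ij}\le\rho}
\le2\lambda T^2\cdot2\pi C\rho=2\eta F .
\]
Otherwise, we bound it by $F$ times the probability that $S$ has a point
within distance $\rho$. This is at most
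$F\cdot2\lambda T\pi\rho^2=2\eta F$.
\end{IEEEproof}

In particular, if $W\le w$, connections longer than $\eta^3r$ carry at least
$(1-3\eta)F$ bits per peer on average.

\subsection{A Bound for All Regimes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}, lower bound]
Apply Lemma~\ref{lem:short} with $v=W$ and $\eta=1/6$. On average, at least
$F/2$ bits per peer travel farther than
\[
\rho=\max\Big(\frac F{432\pi\lambda CW^2},\
\frac1{6\sqrt{\pi\lambda W}}\Big).
\]
By (C1) and \eqref{eq:mean}, $\rho\le\tilde R$. With \eqref{eq:eff}, this
gives
\[
W^2\ge\frac{\max(w_R,w_\Xi)^2}{216},\qquad
W\ge\frac1{36\pi\lambda\tilde R^2}.
\]
A peer receives these bits at rate at most $DC/\rho$. Hence
$F/2\le WDC/\rho$, which gives $W^3\ge w_D^3/216$. Finally, $W\ge w_U$.
\end{IEEEproof}

\subsection{Fluid as a Universal Bound}\label{sec:fluid}

We compare the protocol with a reference system in which every peer stays
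exactly $w$. Up to fluctuations, a peer can finish earlier than $w$ only with
the help of peers that stay longer than $w$. We show that the time gained by
the former is at most the time lost by the latter.

\begin{prop}\label{prop:fluid}
If $w=w_R$ or $w=w_D$, every protocol satisfies
$W\ge(1-5n^{-1/5})\,w$.
\end{prop}

\begin{IEEEproof}
Let $\eta=n^{-1/5}$. We may assume that $\eta<1/5$ and $W\le w$. If $w=w_R$,
then $r=R$ and we set $\alpha=0$. Otherwise $n=D$ and we set $\alpha=C/r$.
Let
\[
h(\ell)=\Big(\frac C\ell-\alpha\Big)1_{\eta^3r<\ell\le r},
\]
and write $\int h$ for $\int_{\R^2}h(|z|)\,dz$. Since
$\mu=2\pi C\beta r=2nC/r$ and $h\le C/(\eta^3r)$,
\begin{equation}\label{eq:mom}
n\alpha+\beta\!\int\! h\le\mu,\qquad
\beta\!\int\! h^2\le\frac{\mu^2}{2n\eta^3}=\frac{\eta^2\mu^2}2 .
\end{equation}

Call a connection \emph{long} if its length exceeds $\eta^3r$. Let $F_i$ be
the volume that $i$ receives over long connections. By
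Lemma~\ref{lem:short}, $\E F_i\ge(1-3\eta)F$. At time $t$, these connections
give $i$ a rate of at most
\[
n\alpha+\sum_{j\ne i}h(\ell_{ij})1_{t\in I_j}.
\]
When $\alpha=0$, this is (C1). When $\alpha=C/r$, it holds because $i$ has at
most $n$ sources and each long one gives at most $\alpha+h(\ell_{ij})$.

Let $J_j=[t_j,t_j+w)$ be the reference stay of $j$, let
$O_j=I_j\setminus J_j$ be its overstay, and let
\[
Y_i(t)=\sum_{j\ne i}h(\ell_{ij})1_{t\in J_j}.
\]
We claim that
\begin{multline}\label{eq:key}
F_i\le\mu\min(W_i,w)+\int_{J_i}(n\alpha+Y_i-\mu)^+\,dt\\
+\sum_{j\ne i}h(\ell_{ij})\,|J_i\cap O_j| .
\end{multline}
If $W_i>w$, the first term equals $F$, which suffices. If $W_i\le w$,
integrate the rate bound over $I_i\subset J_i$ and use
$I_j\subset J_j\cup O_j$.

Put the typical peer $i$ at the origin of space and time. By Slivnyak's
theorem, $Y_i(t)$ has mean $\beta\int h$ and variance $\beta\int h^2$. By
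\eqref{eq:mom}, the second term of \eqref{eq:key} has mean at most
$w\eta\mu/\sqrt2=\eta F/\sqrt2$.

By mass transport, the third term has mean
\begin{align*}
\E\sum_{j\ne i}h(\ell_{ij})|J_j\cap O_i|&=\E\int_{O_i}Y_i\,dt\\
&\le(1+\eta)\mu\,\E(W_i-w)^++\E M,
\end{align*}
where
\[
M=\sup_{T\ge0}\Big(\int_w^{w+T}Y_i\,dt-(1+\eta)\mu T\Big).
\]
This supremum does not depend on the protocol. We have
$Y_i(t)=Z(t)-Z(t-w)$, where $Z$ is the compound Poisson process with a jump
$h(\ell_{ij})$ at each $t_j$. Therefore
\[
M\le\int_0^w\sup_{T\ge0}\big(Z(u+T)-Z(u)-\nu T\big)\,du,
\]
with $\nu=(1+\eta)\mu/w$. By the Pollaczek--Khinchine formula~\cite{asm} and
\eqref{eq:mom}, the integrand has mean
\[
\frac{\lambda\int h^2}{2(\nu-\lambda\int h)}
\le\frac{\beta\int h^2}{2\eta\mu}\le\frac{\eta\mu}4 .
\]
So $\E M\le\eta F/4$. Taking expectations in \eqref{eq:key} now gives
\[
(1-3\eta)F\le(1+\eta)\mu W+\eta F .
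\]
Hence $W/w\ge(1-4\eta)/(1+\eta)\ge1-5\eta$.
\end{IEEEproof}

\section{Network Capacity as an Access Constraint}\label{sec:net}

When $w=w_\Xi$, the binding resource is shared between peers, and the
previous argument does not apply. We replace it by an inequality that holds
at each instant.

\subsection{A Geometric Inequality}

\begin{thm}\label{thm:geo}
There is a function $\varepsilon(A)$, defined for large $A$ and tending to
$0$ as $A\to\infty$, with the following property. Let $x_1,\dots,x_N$ be any
distinct points of the plane. Let $0\le y_{ij}\le C/\ell_{ij}$ be rates that
satisfy (C4) and vanish when $\ell_{ij}\le A\delta$. Then the download rates
$\mu_i=\sum_jy_{ij}$ satisfy
\[
\frac1N\sum_{i=1}^N\mu_i^2\le(1+\varepsilon(A))\,2\pi^2C\,\Xi .
\]
\end{thm}

The idea is to charge each connection for the peers near which it passes.
The network bounds the total charge per peer. On the other hand, a peer with
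a large rate has many sources, and its connections to the far ones must pass
near the close ones.

\begin{IEEEproof}
The product $C\Xi$ does not depend on the unit of length. We choose the unit
so that $\delta=A^{-1/2}$; all connections are then longer than $\sqrt A$.
Below, $o(1)$ refers to $A\to\infty$ and is uniform in everything else.

\emph{Step 1: the total charge.}
Let $g$ and $\Phi$ be the standard normal density and distribution function,
and let $\varphi$ be the standard normal density on $\R^2$. The charge of
peer $i$ is
\[
Q_i=\sum_jy_{ij}\sum_{k=1}^N\int_{[x_i,x_j]}\varphi(\cdot-x_k).
\]
By dominated convergence, $\int\varphi^+=1+o(1)$. Apply
Lemma~\ref{lem:buffon} to each $\varphi(\cdot-x_k)$ and sum over $k$:
\begin{equation}\label{eq:charge}
\sum_iQ_i\le(1+o(1))\,\frac{\pi\Xi}2\,N .
\end{equation}
It remains to show that
\begin{equation}\label{eq:goal}
Q_i\ge(1-o(1))\,\frac{\mu_i^2}{4\pi C}.
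\end{equation}

\emph{Step 2: a quadratic form.}
Fix $i$. From now on, $j$ and $k$ range over its sources, and $j=k$ is
allowed. Write $y_j=y_{ij}$, and let $(\ell_j,\theta_j)$ be the polar
coordinates of $x_j-x_i$. Let $\Delta\in[-\pi,\pi]$ be $\theta_j-\theta_k$
modulo $2\pi$. The integral of $\varphi(\cdot-x_k)$ along $[x_i,x_j]$ is
\[
\Gamma_{jk}=g(\ell_k\sin\Delta)
\big[\Phi(\ell_j-\ell_k\cos\Delta)-\Phi(-\ell_k\cos\Delta)\big].
\]
Since $y_k\ell_k/C\le1$, symmetrization gives
\begin{equation}\label{eq:quad}
Q_i\ge\frac1{2C}\sum_{j,k}y_jy_k\,(\ell_k\Gamma_{jk}+\ell_j\Gamma_{kj}).
\end{equation}

\emph{Step 3: comparison with a kernel on the circle.}
Let $s=\min(\ell_j,\ell_k)\ge\sqrt A$ and
\[
H_{jk}=\sum_{p\in\mathbb Z}s\,g\big(s(\Delta+2\pi p)\big)
=s\,g(s\Delta)+o(1).
\]
We claim that
\begin{equation}\label{eq:kernel}
\ell_k\Gamma_{jk}+\ell_j\Gamma_{kj}\ge(1-o(1))H_{jk}-o(1).
\end{equation}
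If $|\Delta|>s^{-3/4}$, then $H_{jk}=o(1)$ and there is nothing to prove.
Otherwise, assume by symmetry that $\ell_k=s$ and $\ell_j=s+v$ with $v\ge0$.
From $|\sin\Delta|\le|\Delta|$ and $\frac12\le\cos\Delta\le1$ we get
\[
\ell_k\Gamma_{jk}\ge s\,g(s\Delta)\,(\Phi(v)-o(1)).
\]
This proves \eqref{eq:kernel} if $v>s^{1/4}$. If $v\le s^{1/4}$, then
$(\ell_j^2-s^2)\Delta^2\le3s^{-1/4}$, so
$g(\ell_j\sin\Delta)\ge(1-o(1))g(s\Delta)$. The bracket in $\Gamma_{kj}$ is
nonnegative and at least $\Phi(-v)-o(1)$. Hence
\[
\ell_j\Gamma_{kj}\ge s\,g(s\Delta)\,(\Phi(-v)-o(1)).
\]
As $\Phi(v)+\Phi(-v)=1$, the sum of the two bounds gives \eqref{eq:kernel}.

\emph{Step 4: positivity.}
By Poisson summation,
\[
H_{jk}=\frac1{2\pi}\sum_{p\in\mathbb Z}
e^{-p^2/(2s^2)}\,e^{\mathrm ip(\theta_j-\theta_k)} .
\]
Fix $p$ and let $u_j=e^{-p^2/(2\ell_j^2)}$. This is a nondecreasing function
of $\ell_j$, so $e^{-p^2/(2s^2)}=\min(u_j,u_k)$. Therefore
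\begin{multline*}
\sum_{j,k}y_jy_k\,e^{-p^2/(2s^2)}e^{\mathrm ip(\theta_j-\theta_k)}\\
=\int_0^1\Big|\sum_{j:\,u_j>t}y_je^{\mathrm ip\theta_j}\Big|^2dt\ \ge\ 0 .
\end{multline*}
Keeping only $p=0$ gives $\sum_{j,k}y_jy_kH_{jk}\ge\mu_i^2/(2\pi)$. Together
with \eqref{eq:quad} and \eqref{eq:kernel}, this proves \eqref{eq:goal}. The
theorem follows from \eqref{eq:charge}.
\end{IEEEproof}

\subsection{The Latency Floor}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}, lower bound]
Under either set of hypotheses, $n=\pi\beta r^2\to\infty$. The case $w=w_U$
follows from (C2), and the cases $w=w_R$ and $w=w_D$ from
Proposition~\ref{prop:fluid}. There remains the case $w=w_\Xi$, with
$r/\delta\to\infty$.

Fix $\eta\in(0,1)$ and consider a protocol with $W\le w$. Let
$A=\eta^3r/\delta$, which tends to infinity. At each time, apply
Theorem~\ref{thm:geo} to the $N$ peers present in a square of side $b>2R$ and
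to the connections longer than $A\delta$ between them. By the
Cauchy--Schwarz inequality, these connections have total rate at most
\[
N\sqrt{1+\varepsilon(A)}\;\pi\sqrt{2C\Xi}.
\]
We have $\E N=\lambda Wb^2$. By Lemma~\ref{lem:short}, the mean total rate is
at least $\lambda(1-3\eta)F(b-2R)^2$. Letting $b\to\infty$ gives
\[
W\ge\frac{1-3\eta}{\sqrt{1+\varepsilon(A)}}\;w_\Xi .
\]
Since $\eta$ is arbitrary, $\liminf W^*/w\ge1$.
\end{IEEEproof}

The constant $2\pi^2$ in Theorem~\ref{thm:geo} is the best possible, since a
smaller one would contradict the upper bound proved next.

\section{Reaching the Bounds with Chunks}\label{sec:upper}

\subsection{Seats}

Both protocols tile the plane with square \emph{cells} of side $a$. Each cell
has a fixed number of \emph{seats}, and each seat is responsible for a set of
chunks, its \emph{stripe}. A newcomer queues for a seat in its cell, obtains
the stripe, and then occupies the seat. Its own download is timed to end
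exactly when its successor is ready to sit.

Every seat is thus always occupied by a peer that holds its stripe, and no
chunk can become rare. A transfer from a seat is served by the current
occupant. The schedule of a seat depends only on its own queue. We take the
queues in their steady state and shift the periodic patterns in space and
time uniformly at random. The result is stationary and non-anticipating.

For cells $P$ and $Q$, possibly equal, let $d(P,Q)$ be the largest distance
between a point of $P$ and a point of $Q$.

\begin{lem}\label{lem:pattern}
Suppose that the total rate from any cell $P$ to any cell $Q$ is at most
$b/d(P,Q)$, and is zero if $d(P,Q)>\rho$. Then the connections that meet a
segment of length $\delta$ have total rate at most
\[
2b\,a^{-4}(\rho+5a)^2(\delta+5a).
\]
\end{lem}

\begin{IEEEproof}
Let $e=\sqrt2a$, and let $S$ be the closed $e$-neighborhood of the segment.
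If one connection from $P$ to $Q$ meets the segment, then $[x,x']$ meets $S$
for all $x\in P$ and $x'\in Q$. Moreover $|x-x'|\le d(P,Q)\le\rho$. The total
rate is thus at most
\[
\frac b{a^4}\int_{|z|\le\rho}
\frac{\mathrm{area}\{x:[x,x+z]\cap S\ne\emptyset\}}{|z|}\,dz .
\]
If $z$ makes an angle $\theta$ with the segment, the area is
$2e\delta+\pi e^2+|z|(\delta|\sin\theta|+2e)$. The integral equals
\[
2\pi\rho(2e\delta+\pi e^2)+2\rho^2(\delta+\pi e),
\]
which is at most $2(\rho+\pi e)^2(\delta+\pi e)$. Finally, $\pi e\le5a$.
\end{IEEEproof}

\subsection{Two Stripes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}, upper bound]
Let $B\ge4$ be an absolute constant, to be chosen large. Set
\begin{gather*}
\tau=B\max\Big(\bar w,\frac1{\lambda\delta^2}\Big),\qquad
a=\frac1{\sqrt{2\lambda\tau}},\\
k_0=\frac{\sqrt2aF}{C\tau},\qquad k=\lceil k_0\rceil,\qquad \rho=\sqrt2ka .
\end{gather*}
We have $k_0^2=4\pi D(w_D/\tau)^3\le D/4$. Either $k=1$ or $k\le2k_0$, so
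$k^2\le D$. By \eqref{eq:wbar} and \eqref{eq:eff},
\begin{equation}\label{eq:rho}
\rho\le\frac1{\sqrt{\lambda\tau}}+\frac F{\lambda C\tau^2}
\le\Big(\sqrt{\frac\pi B}+\frac{2\pi}{B^2}\Big)\tilde R .
\end{equation}

\emph{Protocol.}
Group the cells into blocks of $k\times k$ cells, of diameter $\rho$. Split
the file into two stripes of at most $\lceil K/2\rceil$ chunks. Each cell has
one seat per stripe, and a newcomer picks one by a fair coin. Time is divided
into rounds of length $2\tau$. At the start of a round, the head of each
nonempty queue is called. The round has two phases of length $\tau$.
\begin{enumerate}
\item Each called peer downloads its stripe from the $k^2$ seats of its block
that hold it.
\item Each occupant whose successor was called downloads the other stripe
from the $k^2$ seats of its block that hold it.
\end{enumerate}
The chunks of a stripe are divided evenly among the $k^2$ sources. Each
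connection runs at the constant rate that makes it finish at the end of the
phase. At the end of the round, the occupants concerned are complete and
leave, and the called peers sit.

\emph{Constraints.}
Since $k^2\le K$, a connection carries at most
$\lceil K/(2k^2)\rceil\le K/k^2$ chunks in a phase. Its rate is at most
$F/(k^2\tau)$, and this is at most $C/\rho$ because $k\ge k_0$. With
\eqref{eq:rho}, this gives (C1) for large $B$. In each phase, a peer has at
most $k^2\le L$ partners, and its upload and download are at most
$F/\tau\le U$. This gives (C2) and (C3).

Lemma~\ref{lem:pattern} applies with $b=2F\rho/(k^2\tau)$, for which
$b/a^4=8\lambda F/\rho$. As $a\le\min(\rho,\delta)$, its bound is at most
$3456\,\lambda F\rho\,\delta$. Since $\lambda F\tilde R\le\pi\Xi$,
\eqref{eq:rho} gives (C4) for large $B$.

\emph{Latency.}
Each seat is a slotted $M/D/1$ queue with arrival rate $1/(4\tau)$ and slot
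$2\tau$. Its load is $1/2$, so a peer waits $\tau/(1-1/2)=2\tau$ on average
before it is called. The round takes $2\tau$. By Little's law, the peer then
occupies the seat for $4\tau$ on average. Hence $W=8\tau$.
\end{IEEEproof}

\subsection{Many Stripes}

To reach the exact constant, almost all connections must be busy almost all
the time. We use many small stripes, assigned by location. A newcomer gets
its stripe quickly from its own cell, where connections are short and fast.
From then on it is useful to nearly all its neighbors.

We need one scheduling device, the \emph{cyclic schedule}. Suppose that $k$
chunks must be fetched in time $T$ from at most $k$ sources that hold them
all. Suppose also that the available rates add up to at least $kF/(KT)$.
Scale the rates down to get equality, and cut the period into $k$ equal
steps. In step $u$, source $v$ sends chunk $u+v$ modulo $k$. No chunk has two
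sources at once, and each chunk is served by each source for one step. The
set is therefore complete at time $T$ and not before.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}, upper bound]
We only use $\beta\delta^2\to\infty$ and $\beta r^2\to\infty$. Choose $a$ so
that $\beta a^2\to\infty$, $a/\delta\to0$ and $a/r\to0$. Fix $\kappa>1$ and
set
\begin{gather*}
c=\lceil\kappa^3\beta a^2\rceil,\qquad T=\kappa^2w,\qquad
\rho=\kappa^{-4}r,\\
q=\lceil(r/a)^{3/4}\rceil,\qquad m=q^2,\qquad p=qa .
\end{gather*}
Note that $p/r\to0$.

\emph{Stripes.}
Split the file into $m$ stripes of $\lfloor K/m\rfloor$ or $\lceil K/m\rceil$
chunks. By \eqref{eq:feas},
\[
\frac K{mc}\ge\frac n{mc}\sim\frac{\pi r^2}{\kappa^3p^2}\to\infty .
\]
So each stripe has more than $c$ chunks, and $(1+o(1))F/m$ bits. Assign the
stripes to the cells periodically, so that the cells of one stripe form a
square lattice of mesh $p$. Each cell has $c$ seats, all responsible for its
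stripe.

\emph{The home stripe.}
A newcomer fetches the stripe of its cell from the $c$ seats of that cell. It
uses a cyclic schedule with rate $C/(\sqrt2a)$ per seat. Since
$F=2\pi C\beta rw$, this can be done in a fixed time
\[
\tau\sim\frac{\sqrt2aF}{mcC}=O\Big(\frac{wr}{ma}\Big)
=O\big(w\sqrt{a/r}\big)=o(w).
\]

\emph{The other stripes.}
An occupant in cell $P$ fetches each other stripe from all seats of the cells
$Q$ of that stripe with $d(P,Q)\le\rho$. It uses a rate of at most $C/d(P,Q)$
per seat, so (C1) holds.

Put the origin at the center of $P$. For every $z$ in the square of side $p$
centered on $Q$, we have $|z|-p\le d(P,Q)\le|z|+3p$. These squares tile the
plane. The number of sources for one stripe is thus at most
\[
\frac{c\pi(\rho+p)^2}{p^2}\sim\frac n{\kappa^5m},
\]
which is eventually less than $\lfloor K/m\rfloor$. Their total available
rate is at least
\[
\frac{cC}{p^2}\int_{|z|\le\rho-3p}\frac{dz}{|z|+3p}
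\sim\frac{2\pi cC\rho}{p^2}\sim\frac{\kappa F}{mT}.
\]
Both estimates are uniform in $P$ and in the stripe. So $m-1$ cyclic
schedules, run in parallel, deliver the rest of the file in time exactly $T$.

\emph{Handovers.}
The arrivals in a cell are sent to its $c$ seats in cyclic order, with a
uniformly random phase. Consider one seat, and let $t_k$, $k\in\mathbb Z$, be
its arrival times. Peer $k$ starts fetching the home stripe at time
\[
s_k=\max(t_k,\ s_{k-1}+T),
\]
and it sits at time $s_k+\tau$. It runs its schedule for the other stripes
during $[s_k+\tau,s_k+T]$ and suspends it. It runs the remainder during
$[s_{k+1},s_{k+1}+\tau]$. It thus completes the file and leaves exactly when
peer $k+1$ sits.

\emph{Constraints.}
At any time, at most $c$ newcomers of a cell are fetching the home stripe. So
a peer in $P$ has at most $c$ partners in each cell $Q$ with
$d(P,Q)\le\rho$, including $Q=P$, and it has none elsewhere. These cells lie
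in the disc of radius $\rho$ around the peer. Its degree is at most
\[
c\pi\rho^2/a^2\sim\kappa^{-5}n,
\]
and its upload and download are at most
\[
\frac c{a^2}\int_{|z|\le\rho}\frac C{|z|}\,dz\sim\kappa^{-1}\mu .
\]
Lemma~\ref{lem:pattern} applies with $b=c^2C$, and its bound is equivalent to
$\kappa^{-2}\cdot2C\beta^2r^2\delta$. By \eqref{eq:feas}, constraints (C2),
(C3) and (C4) eventually hold, at all times and everywhere.

\emph{Latency.}
The recursion for $s_k$ is that of a $GI/D/1$ queue with service time $T$.
Its interarrival times are Erlang, with mean
$\bar t=c/(\lambda a^2)\sim\kappa^3w$ and variance $\bar t^2/c$. Since
$\bar t>T$, the queue has a steady state. By Kingman's bound~\cite{king}, the
mean wait is at most this variance divided by $2(\bar t-T)$, which is $o(w)$.
The latency of peer $k$ is
\[
(t_{k+1}-t_k)+(s_{k+1}-t_{k+1})+\tau .
\]
Its mean is $(\kappa^3+o(1))w$. Since $\kappa>1$ is arbitrary,
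$\limsup W^*/w\le1$.
\end{IEEEproof}

The suspension is counted in the latency. Asymptotically it takes a fraction
$1-1/\kappa$ of a stay, which can be made arbitrarily small.

\section{Extensions of the Model}

\subsection{Other Rate Functions}

The general law $\sqrt{F/(\lambda\gamma)}$ of~\cite{bmnv} is also an exact
optimum.

\begin{prop}
Replace (C1) by $y_{ij}\le f(\ell_{ij})$, where $f$ is nonincreasing,
vanishes beyond $R$, and has strength
$\gamma=\int_{\R^2}f(|z|)\,dz\in(0,\infty)$. Drop (C2), (C4) and the bound
$L$. Fix $f$ and $F$, and let $\lambda\to\infty$ with
$K/\sqrt\lambda\to\infty$. Then $W^*\sim\sqrt{F/(\lambda\gamma)}$.
\end{prop}

\begin{IEEEproof}
Here let $w=\sqrt{F/(\lambda\gamma)}$, $\beta=\lambda w$ and
$\mu=F/w=\beta\gamma$.

For the lower bound, assume $W\le w$. Fix $\eta$, and choose $\rho>0$ with
$\int_{|z|\le\rho}f\le\eta^3\gamma$. The first case in the proof of
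Lemma~\ref{lem:short} shows that connections of length at most $\rho$ carry
at most $3\eta F$ per peer. Follow the proof of
Proposition~\ref{prop:fluid} with $\alpha=0$ and
$h(\ell)=f(\ell)1_{\ell>\rho}$. Now
$\beta\int h^2\le f(\rho)\mu=o(\mu^2)$, so both error terms are $o(F)$. We
get $(1+\eta)W/w\ge1-3\eta-o(1)$.

For the upper bound, fix $\kappa>1$ and $m\ge3$. By monotone convergence, we
can fix $a$ so that $a^2\sum_Qf(d(P,Q))\ge\gamma/\kappa$. Give each cell
$c\sim\kappa^3\beta a^2$ seats, divided equally among $m$ colors. The seats
of one color then offer any peer a total rate of at least
$(\kappa^2-o(1))\mu/m$. Split the file into $m^2$ nearly equal stripes,
indexed by ordered pairs of colors. A seat of color $u$ is responsible for
all pairs that contain $u$.

A newcomer of color $u$ fetches $(u,v)$ and $(v,u)$ from each color $v$, in
time $\tau=2w/m$. Once seated, it fetches from each color $v\ne u$ the
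stripes $(v,v')$ with $v'\ne u$, in time $T=w$. It has
$O(\sqrt\lambda)=o(K)$ sources, so cyclic schedules apply. The handovers of
Section~\ref{sec:upper} give $W=(\kappa^3+2/m+o(1))w$. Let $\kappa\to1$ and
$m\to\infty$.
\end{IEEEproof}

\subsection{Free Local Traffic}

Like the flow condition of~\cite{bmnv}, constraint (C4) counts every
connection, however short. Suppose instead that connections of length at most
$\ell_0$ are not counted, for instance because they stay within one router.
Then Theorem~\ref{thm:order} holds with
\[
\tilde R=\min\Big(R,\ \max\Big(\ell_0,\frac{\pi\Xi}{\lambda F}\Big)\Big)
\]
and with $\max(w_R,w_\Xi)$ redefined by \eqref{eq:eff}. In the lower bound,
either $\rho\le\ell_0$, or all connections longer than $\rho$ are counted in
\eqref{eq:mean}. In the upper bound, either $\tilde R\le\ell_0$ and nothing
is counted, or the proof is unchanged. With a fixed $\ell_0>0$, the network
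capacity therefore drops out of $\bar w$ at high load.

\subsection{Many-to-One Transfers}

If several neighbors may send parts of one chunk at the same time,
Theorem~\ref{thm:order} holds with $D=L$. The lower bound uses $D$ only as a
bound on the number of sources. In the upper bound, each of the $k^2$ sources
sends an equal share of the stripe.

\section{Conclusion}

Under (C1)--(C4), with at least one peer per router, the optimal latency of a
network limited P2P system is within an absolute factor of
\begin{multline*}
\max\bigg\{\frac FU,\ \sqrt{\frac F{2\pi\lambda CR}},\
\Big(\frac{F^2}{4\pi\lambda C^2\min(L,K)}\Big)^{1/3},\\
\frac F{\pi\sqrt{2C\Xi}},\ \frac1{\pi\lambda R^2},\
\frac{\lambda F^2}{\pi^3\Xi^2}\bigg\}.
\end{multline*}
The factor tends to $1$ when routers have many peers and connections span
many routers. On a given infrastructure, this expression has three phases. It
decreases with the load until peers reach the rate
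$\min(U,\pi\sqrt{2C\Xi})$ or the last term takes over. It then stays flat
while connections can still be shortened. It finally grows linearly, because
peers must wait for a neighbor close enough for the network to serve.

Our protocols need positions, known parameters and some local coordination.
We have not shown that an uncoordinated protocol reaches the same limits.
The exact constant for bounded degree, and for routes that are not straight,
also remains open.

\end{document}
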